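\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Conditional Sampling without Learning the Prior:\\ Black-Box Debiasing and a Phase Transition\\ for Bounded-Degree Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional sampling with an unknown prior, one must draw from a posterior given the likelihood and $n$ i.i.d.\ samples of the prior. Cui and Liu judge the output law after averaging over the training data, and reduce its bias by a black-box scheme whose guarantee needs $n$ exponential in the dimension $d$. We study their criterion when the prior is a Markov random field on a finite alphabet, with known bounded-degree structure and unknown bounded parameters. Our sampler repeatedly fits a model, calls a black-box posterior sampler for it, and lets the output alter the stopping rule of the next fit. The true posterior is exactly stationary, and no negative weights occur. For any likelihood, the sample size needed is at most, up to logarithms, one plus the largest variance of a normalized local statistic under the posteriors of nearby priors. This is optimal up to logarithms at inverse-polynomial accuracy when the corresponding prior variance is bounded. For Ising priors of maximum degree $\Delta\ge3$, couplings at most $\beta$ in absolute value and coordinatewise observations, the worst-case sample complexity at total variation error $\eps$ has a sharp transition at $(\Delta-1)\tanh\beta=1$. It is $\Theta(\log(d/\eps))$ below the threshold, $\sqrt d\log(1/\eps)$ up to a factor $O(\log^2d)$ at the threshold, and $\Theta(d\log(1/\eps))$ above it. Learning the posterior takes $\Omega(d)$ samples in all three regimes. These bounds concern sample size, not running time.
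\end{abstract}

\section{Introduction}

Denoising, inpainting and many other tasks in generative modeling ask for a sample from a posterior $P_{X|Y=y^*}$. Often the likelihood $\ell(x)=P_{Y|X}(y^*|x)$ is known, while the prior $\pi$ is available only through i.i.d.\ training data $D=(X_1,\dots,X_n)$. We write $f(\pi)\propto\ell\pi$ for the posterior and $\hat X$ for the output of a sampler.

Cui and Liu \cite{CL} separate two goals. A sampler \emph{generalizes} if $P_{\hat X|D}\approx f(\pi)$ for most $D$. It \emph{imitates} if $\E_DP_{\hat X|D}\approx f(\pi)$, so that a single output has nearly the right law. They show that a signed combination of $k$ black-box calls imitates with error $O(n^{-k})$. The constant depends on $\sup\ell/\inf\ell$, which is typically exponential in the dimension $d$ of $X$, and their sufficient condition for an improvement is $kd\ll\log n$ \cite[Remark 3]{CL}.

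The motivating applications have $d\gg\log n$, and there some structure in the prior is indispensable. The classical structure for images is a Markov random field \cite{GG}. Even with this structure, generalization takes $\Omega(d)$ samples. This leaves the following question.

\emph{In high dimension, when is imitating a posterior easier than learning it, and how many training samples does it take?}

\textbf{Contribution.} We address this question for Markov random fields on a finite alphabet, with known bounded-degree structure and unknown bounded parameters.
\begin{itemize}
\item \textbf{Debiasing by feedback.} Algorithm \ref{alg} calls a black-box posterior sampler on $k$ fitted priors. Each output changes, by at most one, the number of times each local pattern must be seen before the next fit stops. This makes the true posterior exactly stationary, for every likelihood and however noisy the fits are.
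\item \textbf{Susceptibility governs the sample size.} Let $\chi$ be the largest eigenvalue of the posterior covariance of the sufficient statistics, maximized over a box of fixed radius around the true parameter. Then $O((\chi+\log(d/\eps))\log(d/\eps))$ samples give error $\eps$ (Theorem \ref{thm:upper}). If $\chi\ge1$ and the same quantity for the prior is bounded, every sampler with error at most $cd^{-3/2}$ on that box needs $\Omega(\chi)$ samples (Theorem \ref{thm:lower}).
\item \textbf{A statistical phase transition.} For Ising priors with coordinatewise observations, the worst-case sample complexity has order $\log d$ below the tree uniqueness threshold, $\sqrt d$ up to logarithms at the threshold, and $d$ above it (Theorem \ref{thm:ising}). We also determine the dependence on $\eps$. Algorithm \ref{alg} attains all three upper bounds.
\end{itemize}
Below the threshold, therefore, $O(\log d)$ training samples yield a draw whose joint law on all $d$ coordinates is within $d^{-10}$ of the posterior. At that sample size each parameter can be estimated only to about $1/\sqrt{\log d}$.

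\begin{algorithm}[ht]
\caption{Posterior sampling by feedback debiasing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $D$, integers $a\ge4$ and $k\ge1$, and a black box that samples from $f(\pi_z)$ for any given parameter $z$. The streams, the statistics $T_j\in\{0,1\}$ and the matrix $M$ are defined in Section \ref{sec:general}.
\STATE Convert $D$ into bit streams $j=1,\dots,m$, and fix any configuration $x^{(0)}$
\FOR{$i=1$ to $k$}
\FOR{$j=1$ to $m$}
\STATE Read unused bits of stream $j$ until $a+T_j(x^{(i-1)})$ ones appear; let $N_j$ be the number read
\STATE Draw $\Gamma_j\sim\mathrm{Gamma}(N_j,1)$
\ENDFOR
\STATE Set $\hat\theta=M\big(\log(\Gamma_j/a)\big)_{j\le m}$ and draw $x^{(i)}\sim f(\pi_{\hat\theta})$
\ENDFOR
\STATE Return $\hat X=x^{(k)}$, or $x^{(0)}$ if a stream ran out
\end{algorithmic}
\end{algorithm}

\section{Related work}

\noindent\textbf{Sampling from Samples.} The closest work is \cite{CL}. For unstructured priors, rules that return one of the training points are analyzed in \cite{BP,SPJ}. Such rules need exponentially many samples in our setting (Section \ref{sec:naive}). The averaged criterion is also used in private sampling \cite{RSSS}. Bernoulli factories transform coins of unknown bias \cite{NP}, sometimes through a Markov chain with the desired stationary law \cite{MLNW,Yan}. Our concern is how the cost grows with the number of dependent coordinates.

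\noindent\textbf{Learning Markov Random Fields.} The graph of a bounded-degree Ising model with bounded parameters and nondegenerate edges can be recovered from $O(\log d)$ samples \cite{KM}, whereas learning its law takes $\Omega(d)$ \cite{DMR}. Learning to sample is studied in \cite{MMS}, and Risteski and Vuong \cite{RV} establish a computational phase transition for it. The transition proved here is information-theoretic. We express parameters through local conditional probabilities as in Abbeel, Koller and Ng \cite{AKN}.

\noindent\textbf{Auxiliary Variable Methods.} Pseudo-marginal methods preserve a target law while using unbiased noisy weights \cite{AR}. Algorithm \ref{alg} is a Gibbs sampler on such an extended space. It uses Huber's observation that coin flips can produce an estimate with exactly Gamma-distributed relative error \cite{Huber}. The resulting chain resembles the proximal sampler \cite{LST}, with the estimation error playing the role of the injected noise. Our analysis uses log-concavity of the auxiliary marginal, as in \cite{BB}, and entropic stability, as in \cite{CE}.

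\noindent\textbf{The Uniqueness Threshold.} When the parameters are known, this threshold governs mixing and computational hardness \cite{Weitz,MS,SS}. We use Weitz's recursion \cite{Weitz} and a recursive coupling in the style of \cite{CZ}. Susceptibility of order $\sqrt d$ at criticality, and a first-moment method for exhibiting it, appear in \cite{CCYZ}. We prove the estimates we need, since our fitted couplings are random and can exceed the threshold.

\section{Problem setup and notation}

Let $\Sigma=\{0,\dots,q-1\}$ and $d\ge2$. Let $\mathcal A$ be a family of nonempty subsets of $[d]$ that contains the singletons and is closed under taking nonempty subsets. Two sites are neighbors if some $A\in\mathcal A$ contains both, and $\partial v$ is the set of neighbors of $v$. Put
\[
\mathcal I=\{(A,\sigma):A\in\mathcal A,\ \sigma\in(\Sigma\setminus\{0\})^A\},\qquad \phi_{A,\sigma}(x)=\mathbf 1\{x_A=\sigma\}.
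\]
For $\theta\in\R^{\mathcal I}$, the prior and the posterior on $\Sigma^d$ are
\[
\pi_\theta(x)\propto e^{\ip\theta{\phi(x)}},\qquad \mu_\theta(x)=f(\pi_\theta)(x)\propto\ell(x)\pi_\theta(x).
\]
By the Hammersley--Clifford theorem, every strictly positive Markov random field has this form, with $\mathcal A$ the set of cliques. The likelihood $\ell\ge0$ is any known function that is not identically zero.

\subsection{Naive approximations}\label{sec:naive}

Consider independent fair bits and $\ell(x)=2^{\sum_vx_v}$. The event $\sum_vx_v\ge0.6d$ has posterior probability $1-e^{-\Omega(d)}$ and prior probability $e^{-\Omega(d)}$. Any accurate method that returns a training point therefore needs $n=e^{\Omega(d)}$.

One can instead estimate the mean $p$ of each bit and plug it into the posterior mean $2p/(1+p)$. This map is strictly concave, so every coordinate has a bias of order $1/n$. The total variation error then tends to one when $n=o(\sqrt d)$. Generalization is more expensive still: over product priors with this likelihood, Assouad's lemma gives the usual requirement $n=\Omega(d)$.

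\subsection{Objective and notation}

A \emph{sampler} is a randomized map from $D\sim\pi_\theta^{\otimes n}$ to $\hat X\in\Sigma^d$. It may depend on $\mathcal A$ and $\ell$, but not on $\theta$. Its \emph{error at $\theta$} is
\[
\big\|\E_DP_{\hat X|D}-\mu_\theta\big\|_{\TV}.
\]
The posterior and prior \emph{susceptibilities} at radius $r$ are
\[
\chi_r(\theta)=\max_{\|z-\theta\|_\infty\le r}\|\Cov_{\mu_z}(\phi)\|_{\rm op},\qquad
\chi^0_r(\theta)=\max_{\|z-\theta\|_\infty\le r}\|\Cov_{\pi_z}(\phi)\|_{\rm op}.
\]

\noindent\textbf{Notation.} Total variation takes values in $[0,1]$, and $0<\eps\le1/4$ throughout. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change between occurrences. They depend only on $(\Delta,q,b)$ under Assumption \ref{as:mrf}, and only on $(\Delta,\beta)$ under Assumption \ref{as:ising}. They never depend on $\ell$.

\section{Main result}

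\subsection{Debiased sampling under a Markov random field prior}\label{sec:general}

\begin{assumption}\label{as:mrf}
The family $\mathcal A$ is known, every site has at most $\Delta$ neighbors, and $\|\theta\|_\infty\le b$.
\end{assumption}

We first define the objects in Algorithm \ref{alg}. Let $j\in[m]$ enumerate the triples $(A,\sigma,B)$ with $(A,\sigma)\in\mathcal I$ and $B\subseteq A$. Then $m\le Cd$. Let $\sigma^B\in\Sigma^d$ equal $\sigma$ on $B$ and $0$ elsewhere. For $j=(A,\sigma,B)$ set
\[
v_j=\min A,\qquad p_j=\pi_\theta\big(x_{v_j}=\sigma^B_{v_j}\,\big|\,x_{\partial v_j}=\sigma^B_{\partial v_j}\big),\qquad \tau_j=-(-1)^{|A\setminus B|}.
\]
Define $M:\R^m\to\R^{\mathcal I}$ by $(Mu)_{A,\sigma}=\sum_{B\subseteq A}\tau_{(A,\sigma,B)}u_{(A,\sigma,B)}$. M\"obius inversion gives $\theta_{A,\sigma}=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log\pi_\theta(\sigma^B)$. The marginal probability of the sites other than $v_j$ cancels between the terms $B$ and $B\triangle\{v_j\}$. Hence
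\begin{equation}\label{eq:mobius}
\theta=M\big(\log(1/p_j)\big)_{j\le m}.
\end{equation}
Let $T_j=\phi_{A,\sigma}$ if $\tau_j=1$, and $T_j=1-\phi_{A,\sigma}$ otherwise. Then $\ip u{T(x)}-\ip{Mu}{\phi(x)}$ does not depend on $x$, so
\begin{equation}\label{eq:tilt}
\mu^u(x):=\mu_{\theta+Mu}(x)\propto\mu_\theta(x)e^{\ip u{T(x)}}.
\end{equation}

To form the streams, color $[m]$ greedily with at most $C$ colors so that the sites $v_j$ within a color are distinct and nonadjacent. Split the data into equal blocks, one per color. Stream $j$ scans the block of its color. For every training sample that agrees with $\sigma^B$ on $\partial v_j$, it records a one if the sample also agrees at $v_j$, and a zero otherwise.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:mrf}, there are constants $C_1,C_2$ such that the following hold for every likelihood. Write $\Lambda=\log(d/\eps)$.
\begin{enumerate}
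\item[(a)] With $k=\lceil C_1\Lambda\rceil$ and $a=\lfloor n/(C_1k)\rfloor$, Algorithm \ref{alg} has error at most $\eps$ at $\theta$ whenever, for some $r\in(0,1]$,
\[
n\ge C_2\big(\chi_r(\theta)+r^{-2}\Lambda\big)\Lambda .
\]
\item[(b)] With $k=\lceil\log_2(2/\eps)\rceil$ and $a=5m$, it has error at most $\eps$ whenever $n\ge C_2d\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $r\in(0,1]$ and $\chi_r(\theta)\ge1$. If a sampler using $n$ training samples has error at most $r/(48|\mathcal I|^{3/2})$ at every $z$ with $\|z-\theta\|_\infty\le r$, then
\[
n\ge\frac{\chi_r(\theta)}{288\,\chi_r^0(\theta)}.
\]
\end{theorem}

\begin{remark}
The algorithm needs neither $r$ nor $\chi_r(\theta)$. The denominator in Theorem \ref{thm:lower} cannot be dropped, since one training sample is enough when $\ell$ is constant. If each black-box call has total variation error at most $\delta$, the error in Theorem \ref{thm:upper} grows by at most $k\delta$.
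\end{remark}

\begin{remark}
One could also use local patterns in the data to drive Glauber dynamics. The sample size would then scale with the mixing time, which can be exponential in $d$. Theorem \ref{thm:upper} involves only a covariance, and $\chi_r\le Cd$ always.
\end{remark}

\begin{proof}[\textbf{Sketch proof for Theorem \ref{thm:upper}}]
The relative error $e^{u_j}=p_j\Gamma_j/a$ is a $\mathrm{Gamma}(a+T_j(x),1)$ variable divided by $a$. Raising the shape from $a$ to $a+1$ multiplies its density by exactly $e^{u_j}$. By \eqref{eq:tilt}, this is also the factor by which the estimation error distorts the posterior. The two steps of a round are therefore the two conditionals of a joint law with $x$-marginal $\mu_\theta$. Once $a$ exceeds a multiple of the susceptibility, the $u$-marginal is strongly log-concave on a set of high probability. Restricted to that set, each round halves the relative entropy, which is $O(d)$ after the first round. Appendix \ref{app:upper} gives the full proof.
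\end{proof}

\subsection{Phase transition under an Ising prior}

\begin{assumption}\label{as:ising}
The graph $G=([d],E)$ is known and has maximum degree at most $\Delta$, where $\Delta\ge3$. The prior on $\{-1,1\}^d$ is
\[
\pi(x)\propto\exp\Big(\sum_{vw\in E}J_{vw}x_vx_w+\sum_vh_vx_v\Big),\qquad |J_{vw}|\le\beta,\quad|h_v|\le1,
\]
with $J$ and $h$ unknown. The likelihood is $\ell(x)=\prod_v\ell_v(x_v)$, where each $\ell_v\ge0$ is not identically zero.
\end{assumption}

This covers denoising through any memoryless channel and inpainting with any mask. Let $N(d,\eps)$ be the least $n$ such that, for every such $G$ and $\ell$, some sampler has error at most $\eps$ for all such $(J,h)$. Define $\beta_c$ by $(\Delta-1)\tanh\beta_c=1$.

\begin{theorem}\label{thm:ising}
Fix $\Delta\ge3$ and $\beta>0$. Under Assumption \ref{as:ising}, for all $d\ge d_0(\Delta,\beta)$ and $0<\eps\le1/4$,
\begin{align*}
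N(d,\eps)&\asymp\log(d/\eps)&&\text{if }\beta<\beta_c,\\
\sqrt d\,\log(1/\eps)\lesssim N(d,\eps)&\lesssim\sqrt d\,(\log d)^2\log(1/\eps)&&\text{if }\beta=\beta_c,\\
N(d,\eps)&\asymp d\log(1/\eps)&&\text{if }\beta>\beta_c.
\end{align*}
Algorithm \ref{alg} attains the upper bounds for suitable $a$ and $k$. The lower bounds hold already for observations through a fixed binary symmetric channel.
\end{theorem}

\begin{remark}
Suppose the graph is unknown, but all nonzero couplings have absolute value at least a fixed $\kappa>0$. Then $O_{\Delta,\beta,\kappa}(\log(d/\eps))$ further samples recover it with probability $1-\eps/2$ \cite{KM}. The upper bounds remain valid, with constants that also depend on $\kappa$.
\end{remark}

\begin{proof}[\textbf{Sketch proof for Theorem \ref{thm:ising}}]
Influences in an Ising model are bounded by sums over self-avoiding paths. The fitting errors on distinct edges are independent, so they nearly average out along each path. Below the threshold this gives a contraction with constant $a$. At the threshold it gives susceptibility $O(\sqrt d)$ on a convex set that contains most fits.

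For the lower bounds at and above the threshold, the likelihood cancels the external field of the prior. The posterior magnetization then fluctuates on the scale $s_d=d^{3/4}$ or $s_d=d$. It reacts to a change of $1/s_d$ in the field, while the data resolve only $1/\sqrt{nd}$. A complex zero of the partition function supplies the factor $\log(1/\eps)$. Appendix \ref{app:ising} gives the full proof.
\end{proof}

\section{Conclusion}

For bounded-degree Markov random fields with known structure and bounded parameters, imitating a posterior can take exponentially fewer samples than learning it. Feedback from the black box to the fitting procedure removes the plug-in bias at a cost governed by the posterior susceptibility. For Ising priors with coordinatewise observations, the worst-case advantage in the dimension persists up to the uniqueness threshold and disappears beyond it. The guarantees concern one output, averaged over the data, and do not bound the running time of the black box. We leave open the logarithmic gap at criticality, continuous alphabets, and unknown graphs with arbitrarily weak edges.

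\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The \emph{ideal chain} is Algorithm \ref{alg} run on infinite, mutually independent streams, where stream $j$ consists of i.i.d.\ $\mathrm{Bern}(p_j)$ bits.

\begin{lemma}\label{lem:streams}
If $n\ge C(ak+\log(d/\eps))$, then Algorithm \ref{alg} can be coupled with the ideal chain so that their outputs agree with probability at least $1-\eps/2$.
\end{lemma}

\begin{proof}
In each block, condition on all coordinates other than the sites $v_j$ of that block's color. Those sites are distinct and nonadjacent. So the conditioning determines which samples enter each stream, and by the Markov property all recorded bits are conditionally independent, with means $p_j$. Extend each stream by independent $\mathrm{Bern}(p_j)$ bits. The extended streams have the ideal law, and the two algorithms agree if every original stream contains at least $k(a+1)$ ones.

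Under Assumption \ref{as:mrf}, every single-site conditional probability is at least a constant $c_0>0$. The number of ones in stream $j$ is thus binomial, with at least $cn$ trials and success probability at least $c_0^{\Delta+1}$. Chernoff's bound and a union bound over the $m\le Cd$ streams finish the proof.
\end{proof}

Let $\gamma$ be the density on $\R^m$ proportional to $\exp\sum_j(au_j-ae^{u_j})$. Under $\gamma$, the variables $ae^{u_j}$ are i.i.d.\ $\mathrm{Gamma}(a,1)$.

\begin{lemma}\label{lem:stationary}
From state $x$, one round of the ideal chain draws $u$ with density $e^{\ip u{T(x)}}\gamma(u)$ and then draws the next state from $\mu^u$. The law $\mu_\theta$ is stationary. Given $x$, the $u_j$ are independent and satisfy
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda u_j}\le(|\lambda|+2\lambda^2)/a\qquad(|\lambda|\le a/2).
\end{equation}
\end{lemma}

\begin{proof}
The unread bits are independent of the past. Attach a unit exponential waiting time to each bit. The ones then form a Poisson process of rate $p_j$, and $\Gamma_j$ has the law of its $(a+T_j(x))$-th arrival time. Hence $p_j\Gamma_j\sim\mathrm{Gamma}(a+T_j(x),1)$.

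Put $u_j=\log(p_j\Gamma_j/a)$. The ratio of the $\mathrm{Gamma}(a+1,1)$ and $\mathrm{Gamma}(a,1)$ densities at $ae^{u_j}$ is $e^{u_j}$, which gives the stated density. By \eqref{eq:mobius}, $\hat\theta=\theta+Mu$. By \eqref{eq:tilt}, a round is therefore a Gibbs sweep for
\begin{equation}\label{eq:joint}
P(x,u)=\mu_\theta(x)e^{\ip u{T(x)}}\gamma(u),
\end{equation}
whose $x$-marginal is $\mu_\theta$.

Finally, $\log\E e^{\lambda u_j}=\log\Gamma(a+T_j+\lambda)-\log\Gamma(a+T_j)-\lambda\log a$. Its derivative at zero has absolute value at most $1/a$, and its second derivative is at most $4/a$ for $|\lambda|\le a/2$.
\end{proof}

In particular, \eqref{eq:mgf} gives
\begin{equation}\label{eq:tail}
\E|u_j|\le C/\sqrt a,\qquad \PP(|u_j|>\delta)\le2e^{-ca\delta^2}\quad(2/a\le\delta\le1/2).
\end{equation}

We use the following form of the Bakry--\'Emery inequality \cite{BL}. If $\nu\propto e^{-V}$ is a probability density on a convex body and $\nabla^2V\succeq\alpha I$ there, then every smooth positive probability density $F$ with respect to $\nu$ satisfies
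\begin{equation}\label{eq:lsi}
\KL(F\nu\|\nu)\le\frac1{2\alpha}\int\|\nabla\log F\|_2^2\,F\,d\nu .
\end{equation}

\begin{lemma}\label{lem:mix}
Let $K\subseteq[-1/2,1/2]^m$ be closed and convex, with $\PP(u\notin K\,|\,x)\le\kappa\le1/2$ for every $x$. Suppose that
\begin{equation}\label{eq:subg}
\log\E_{\mu^u}\exp\ip\xi{T-\E_{\mu^u}T}\le a\|\xi\|_2^2/8\qquad(u\in K,\ \xi\in\R^m).
\end{equation}
Then, from any starting state, the ideal chain after $k$ rounds is within $(k+1)\kappa+\sqrt{(m+1)2^{-k}}$ of $\mu_\theta$ in total variation.
\end{lemma}

\begin{proof}
Condition \eqref{eq:joint} on $u\in K$, and call the resulting marginals $\bar\mu$ and $\bar\nu$. Then $\|\bar\mu-\mu_\theta\|_{\TV}\le\kappa$ and $\bar\mu\ge\mu_\theta/2$. The Gibbs sampler for the conditioned law can be coupled to agree with the ideal chain for $k$ rounds, except with probability $k\kappa$. We show that each of its rounds halves the relative entropy to $\bar\mu$.

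By \eqref{eq:subg}, $\Cov_{\mu^u}(T)\preceq(a/4)I$ on $K$. Hence
\[
-\nabla^2\log\bar\nu(u)=a\,\mathrm{diag}(e^{u_j})-\Cov_{\mu^u}(T)\succeq(a/4)I .
\]
Suppose $x$ has law $\rho=\varphi\bar\mu$. Then $u$ has law $\rho'=F\bar\nu$ with $F(u)=\E_{\mu^u}\varphi$, and the law of $x$ given $u$ is $\rho^u=\varphi\mu^u/F(u)$. Differentiation gives $\nabla\log F(u)=\E_{\rho^u}T-\E_{\mu^u}T$. The variational formula for relative entropy and \eqref{eq:subg} imply
\[
\KL(\rho^u\|\mu^u)\ge\sup_\xi\Big\{\ip\xi{\nabla\log F(u)}-\frac a8\|\xi\|_2^2\Big\}=\frac2a\|\nabla\log F(u)\|_2^2 .
\]
By \eqref{eq:lsi} and the chain rule,
\[
\KL(\rho'\|\bar\nu)\le\E_{u\sim\rho'}\KL(\rho^u\|\mu^u)=\KL(\rho\|\bar\mu)-\KL(\rho'\|\bar\nu).
\]
Thus $\KL(\rho'\|\bar\nu)\le\KL(\rho\|\bar\mu)/2$. Drawing the next state from $\mu^u$ cannot increase relative entropy.

For $u\in K$ we have $\mu^u\le e^{\|u\|_1}\mu_\theta\le2e^{m}\bar\mu$. So the relative entropy is at most $m+1$ after one round, and at most $(m+1)2^{1-k}$ after $k$ rounds. Pinsker's inequality completes the proof.
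\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:streams}, it suffices to bring the ideal chain within $\eps/2$ of $\mu_\theta$.

(a) Let $\delta=r2^{-\Delta-2}$ and $K=[-\delta,\delta]^m$. The rows of $M$ have disjoint supports, each with at most $2^{\Delta+1}$ entries $\pm1$. For $\|u\|_\infty\le2\delta$ we therefore have $\|Mu\|_\infty\le r$ and
\[
\Cov_{\mu^u}(T)=M^\top\Cov_{\mu^u}(\phi)M\preceq2^{\Delta+1}\chi_r(\theta)I .
\]
Let $u\in K$ and write $\xi=\xi'+\xi''$, where $\xi'$ keeps the coordinates of absolute value at most $\delta$. Then $|\ip{\xi''}{T-\E T}|\le\|\xi''\|_1\le\|\xi''\|_2^2/\delta$. Taylor's formula on the segment from $u$ to $u+\xi'$ gives
\[
\log\E_{\mu^u}e^{\ip\xi{T-\E T}}\le2^\Delta\chi_r(\theta)\|\xi'\|_2^2+\|\xi''\|_2^2/\delta .
\]
Choose $C_1$ large enough for Lemma \ref{lem:streams} and for $\sqrt{(m+1)2^{-k}}\le\eps/4$. For large $C_2$, the integer $a$ is at least a large multiple of $\chi_r(\theta)+r^{-2}\Lambda$. Then \eqref{eq:subg} holds, and \eqref{eq:tail} gives $\kappa\le2me^{-ca\delta^2}\le\eps/(4k+4)$. Apply Lemma \ref{lem:mix}.

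(b) The chi-square divergence of $e^{\ip u{T(x)}}\gamma(u)$ from $\gamma$ is at most $(1+1/a)^m-1\le e^{1/5}-1<1/4$. Their total variation distance is thus at most $1/4$ for every $x$. Any two rows of the transition matrix are within $1/2$, so the error after $k$ rounds is at most $2^{-k}\le\eps/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Write $\chi=\chi_r(\theta)$, $\chi^0=\chi_r^0(\theta)$ and $I=|\mathcal I|$. Since $\chi\le I$, we may assume $n\chi^0\le I$. Choose $z$ in the box and a unit vector $\xi$ such that $g=\ip\xi\phi$ has $\Var_{\mu_z}g=\chi$. The range of $g$ has length at most $\sqrt I$.

Let $\delta=r/(4I)$, and let $z_0$ be the projection of $z$ onto the concentric box of radius $r-2\delta$. For $0\le s\le2\delta$, the point $z_s=z_0+s\xi$ lies in the original box and satisfies $\|z_s-z\|_1\le1$. Hence $1/3\le d\mu_{z_s}/d\mu_z\le3$, and
\[
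\chi/3\le\Var_{\mu_{z_s}}g=\frac{d}{ds}\E_{\mu_{z_s}}g\le3\chi .
\]
Let $Q_0,Q_1$ be the output laws at $z_0,z_\delta$. The error is at most $\delta/(12\sqrt I)$ and $\chi\ge1$. Therefore $\E_{Q_1}g-\E_{Q_0}g\ge\delta\chi/6$ and $\Var_{Q_0}g\le4\chi$.

Let $A(s)$ be the log-partition function of $\pi_{z_s}$, so that $A''\le\chi^0$ on $[0,2\delta]$. By data processing, the chi-square divergence of $Q_1$ from $Q_0$ is at most
\[
e^{n\{A(2\delta)-2A(\delta)+A(0)\}}-1\le e^{n\delta^2\chi^0}-1\le2n\delta^2\chi^0 .
\]
Cauchy--Schwarz now gives $(\delta\chi/6)^2\le4\chi\cdot2n\delta^2\chi^0$, which is the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:ising}}\label{app:ising}

Throughout this section $t=\tanh\beta$.

\subsection{Two estimates for Ising models}

For an Ising model with couplings $J$, and for $\eta\in[0,1]$, give a self-avoiding path $P$ the weight $\prod_{e\in P}\{\exp(-\eta^2)\tanh|J_e|\}$. Let $W_v(\eta)$ be the total weight of such paths starting at $v$, including the path of length zero. At most $\frac32(\Delta-1)^l$ of them have length $l$. Let $\mathcal W$ denote Wasserstein distance for the Hamming metric. The next two lemmas allow arbitrary finite external fields.

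\begin{lemma}\label{lem:couple}
If changing the field at $v$ changes $\PP(x_v=1)$ by $\delta$, then it moves the model by at most $|\delta|W_v(0)$ in $\mathcal W$.
\end{lemma}

\begin{proof}
We use induction on the number of sites. The conditional laws given $x_v=\pm1$ do not change, so it suffices to show that they are within $W_v(0)$ of each other. On $G-v$ they are Ising models whose fields differ by $2J_{vw}$ at each neighbor $w$. Change these fields one at a time. Each change moves $\PP(x_w=1)$ by at most
\[
\sup_R\tfrac12|\tanh(R+J_{vw})-\tanh(R-J_{vw})|=\tanh|J_{vw}|.
\]
By induction, the distance is at most $1+\sum_w\tanh|J_{vw}|\,W_w^{G-v}(0)=W_v(0)$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\mu$ be an Ising model on $G$ with $|J_e|\le2\beta$. Let $\eta\in(0,1]$ and $W=\max_vW_v(\eta)$. For every $H(x)=\sum_vg_vx_v+\sum_{vw\in E}g_{vw}x_vx_w$,
\[
\log\E_\mu e^{H-\E_\mu H}\le CW\big(\|g\|_2^2+\eta^3\|g\|_1\big).
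\]
\end{lemma}

\begin{proof}
Define $F_J(R)=\frac12\log\{\cosh(R+J)/\cosh(R-J)\}$. Then $|\partial_JF_J|\le1$ and
\[
|F_J'(R)|=\frac{\tanh|J|}{1+(1-\tanh^2J)\sinh^2R}.
\]
For $|J|\le2\beta$, this is at most $e^{-\eta^2}\tanh|J|$ when $|R|\ge C\eta$. It exceeds that value by at most $\eta^2$ elsewhere. Integration gives
\begin{equation}\label{eq:damp}
|F_J(R)-F_{J'}(R')|\le e^{-\eta^2}\tanh|J|\,|R-R'|+C\eta^3+|J-J'| .
\end{equation}

For an Ising model on an induced subgraph $G[U]$, put $R_v=\frac12\log\{\PP(x_v=1)/\PP(x_v=-1)\}$. Let $v$ have field $h_v$ and neighbors $w_1,w_2,\dots$ in $U$. Switching the spin of $v$ on one edge at a time gives Weitz's telescoping identity
\begin{equation}\label{eq:weitz}
R_v=h_v+\sum_iF_{J_{vw_i}}\big(R^{(i)}_{w_i}\big).
\end{equation}
Here $R^{(i)}$ refers to the model on $G[U\setminus\{v\}]$ in which $J_{vw_l}$ is added to the field at $w_l$ for $l<i$ and subtracted for $l>i$.

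Call two models on $G[U]$ an \emph{admissible pair} if their couplings are $J$ and $J+g$, and their fields at each $v$ differ by at most $|g_v|+\sum_{w\notin U}|g_{vw}|$. The pairs of models on the right of \eqref{eq:weitz} are then admissible. So are the pairs obtained by fixing one spin to the same value in both models.

Put $\bar g_v=|g_v|+\sum_w|g_{vw}|$. Let $\mathsf G_{vw}$ be the total weight, for the couplings $J$, of the self-avoiding paths from $v$ to $w$ in $G$. For an admissible pair, \eqref{eq:damp} and \eqref{eq:weitz} give
\[
|R_v-\tilde R_v|\le\bar g_v+C\eta^3+\sum_ie^{-\eta^2}\tanh|J_{vw_i}|\,\big|R^{(i)}_{w_i}-\tilde R^{(i)}_{w_i}\big| .
\]
Each use of this inequality deletes the current site. Iterating it therefore gives
\[
|R_v-\tilde R_v|\le y_v:=\sum_w\mathsf G_{vw}(\bar g_w+C\eta^3).
\]

Let $\tilde\mu\propto e^H\mu$. The means of $x_v$ under $\mu$ and $\tilde\mu$ differ by at most $y_v$. Conditioning on $x_v$ shows that the means of $x_vx_w$ differ by at most $y_v+y_w$. The matrix $\mathsf G$ is symmetric and nonnegative with row sums at most $W$, so $\|\mathsf G\|_{\rm op}\le W$. Since $\KL(\tilde\mu\|\mu)\ge0$,
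\[
\log\E_\mu e^{H-\E_\mu H}\le\E_{\tilde\mu}H-\E_\mu H\le\ip{\bar g}y\le CW\big(\|g\|_2^2+\eta^3\|g\|_1\big).\qedhere
\]
\end{proof}

\subsection{Upper bounds}

Identifying $x_v$ with $(1+x_v)/2\in\{0,1\}$ makes Assumption \ref{as:ising} a case of Assumption \ref{as:mrf}, with $\mathcal A$ the vertices and edges. The posterior and the law of the ideal chain are continuous in $\ell$, and our bounds do not depend on $\ell$. We may therefore assume $\ell>0$.

Then $\mu^u$ is an Ising model with finite fields and couplings $J_e+\zeta_e$, where $\zeta_e=(Mu)_e/4$ is a signed average of four coordinates of $u$. Given the current state, the $\zeta_e$ are independent. By Lemma \ref{lem:streams}, it suffices in each case to bring the ideal chain within $\eps/2$ of the posterior with $ak$ of the claimed order.

\medskip\noindent\textbf{The case $\beta<\beta_c$.} Let $x,x'$ differ only at $v$, and couple their noise vectors $u,u'$ as follows. Coordinates $j=(A,\sigma,B)$ with $v\notin A$ have the same law and are taken equal. Independently of these, couple the remaining coordinates maximally. There are at most $2+4\Delta$ of them. The $\mathrm{Gamma}(a,1)$ and $\mathrm{Gamma}(a+1,1)$ laws are within $1/(2\sqrt a)$, so $\PP(u\ne u')\le C/\sqrt a$.

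If $u=u'$, choose the same next state. Otherwise, couple the spins on $U=\{v\}\cup\partial v$ arbitrarily. The conditional models on $G-U$ have the same couplings. Their fields differ only on the set $\partial U$ of outside neighbors, which has at most $\Delta^2$ elements. By Lemma \ref{lem:couple},
\[
\mathcal W(\mu^u,\mu^{u'})\le\Delta+1+\sum_{w\in\partial U}W_w^{G-U}(0),
\]
where the weights use the couplings $J+\zeta$. The right side is independent of the event $u\ne u'$.

By \eqref{eq:tail}, $\E\tanh|J_e+\zeta_e|\le t+C/\sqrt a$. The edges of a self-avoiding path are distinct and $(\Delta-1)t<1$, so the right side has expectation at most $C$ for all large $a$. The next states thus have expected Hamming distance at most $C/\sqrt a$, which is at most $1/2$ for a suitable constant $a$. By path coupling, the error after $k$ rounds is at most $d2^{-k}$. Take $k=\lceil\log_2(2d/\eps)\rceil$.

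\medskip\noindent\textbf{The case $\beta=\beta_c$.} Let $\eta=d^{-1/4}$ and $a=\lceil C\sqrt d\log d\rceil$. Let $s_e\in\{\pm1\}$ be the sign of $J_e$, chosen arbitrarily if $J_e=0$. Put $L=(\log\tanh)'(\beta)$. If $|\zeta_e|\le\beta/2$, then $|J_e+\zeta_e|\le\beta+s_e\zeta_e$, and concavity of $\log\tanh$ gives $\tanh|J_e+\zeta_e|\le t\exp(Ls_e\zeta_e)$. So for $\|u\|_\infty\le\beta/2$, the path sum $W_v(\eta)$ of $\mu^u$ is at most
\[
\widetilde W_v(u)=\sum_{P\text{ from }v}\ \prod_{e\in P}t\exp(-\eta^2+Ls_e\zeta_e).
\]
This is a sum of exponentials of affine functions, hence convex in $u$.

Let $p=\lceil3\log d\rceil$. For every current state, \eqref{eq:mgf} gives $\|\exp(Ls_e\zeta_e)\|_{L^p}\le\exp(Cp/a)\le\exp(\eta^2/2)$. Independence along paths, Minkowski's inequality and $(\Delta-1)t=1$ yield
\[
\|\widetilde W_v\|_{L^p}\le\frac32\sum_{l\ge0}\exp(-l\eta^2/2)\le6\sqrt d .
\]
Define the convex set
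\[
K=\big\{u:\ \|u\|_\infty\le\min(1,\beta)/2,\ \ \max_v\widetilde W_v(u)\le18\sqrt d\big\}.
\]
Markov's inequality and \eqref{eq:tail} give $\PP(u\notin K\,|\,x)\le2d^{-2}$ for large $d$.

Fix $u\in K$ and a unit vector $\xi\in\R^m$, and let $V=d^{-1/4}\ip\xi{T-\E_{\mu^u}T}$. Up to an additive constant, $\ip\xi T$ has the form in Lemma \ref{lem:stable}, with $\|g\|_2\le C$ and $\|g\|_1\le C\sqrt d$. That lemma gives $\log\E_{\mu^u}e^{\lambda V}\le C(\lambda^2+|\lambda|)$ for all real $\lambda$. For $|\lambda|\le1$, centering also gives $\E e^{\lambda V}\le1+\lambda^2\E e^{|V|}\le1+C\lambda^2$. Hence $\log\E e^{\lambda V}\le C\lambda^2$ for all $\lambda$, and \eqref{eq:subg} holds.

By Lemma \ref{lem:mix}, the ideal chain is within $1/4$ of its stationary law $\mu_\theta$ after $k_0\le C\log d$ rounds, from any start. Any two rows of the $k_0$-step transition matrix are then within $1/2$. Take $k=k_0\lceil\log_2(2/\eps)\rceil$.

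\medskip\noindent\textbf{The case $\beta>\beta_c$.} This is Theorem \ref{thm:upper}(b).

\subsection{The logarithmic lower bound}

Take $J=0$, $\ell_v(1)=2/3$ and $\ell_v(-1)=1/3$. If $p_v=\pi(x_v=1)$, the posterior probability of $x_v=1$ is $2p_v/(1+p_v)$. Draw independent $i_v\sim\mathrm{Bin}(n+1,1/2)$ and set
\[
p_v=\tfrac12+\delta i_v,\qquad \delta=\frac1{4(n+1)},\qquad \psi_v=(-1)^{i_v}.
\]
These priors satisfy $|h_v|\le1$. Up to sign, $\E\{\psi_vg(p_v)\}$ is $2^{-n-1}$ times an $(n+1)$-st finite difference of $g$. It vanishes for polynomials of degree at most $n$, while
\[
\iota:=\Big|\E\Big\{\psi_v\frac{2p_v}{1+p_v}\Big\}\Big|=\frac{2^{-n}(n+1)!\,\delta^{n+1}}{\prod_{i=0}^{n+1}(3/2+i\delta)}\ge(16e)^{-n-1}.
\]

Suppose a sampler has error at most $\eps$ for all these priors. Given $D$, the $p_v$ are independent of one another and of $\hat X$. The likelihood of $p_v$ is a polynomial of degree $n$, so $\E(\psi_v|D)=0$. Hence $\E\{\psi_1\mathbf 1(\hat X_1=1)\}=0$, which forces $\iota\le\eps$.

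For the same reason, $\sum_v\psi_v\mathbf 1(\hat X_v=1)$ has mean zero and variance at most $d$. With a true posterior draw in place of $\hat X$, it has mean $\pm d\iota$ and variance at most $d$. The two joint laws of the prior and the draw are within $\eps\le1/4$. Chebyshev's inequality gives $1-8/(d\iota^2)\le1/4$, so $\iota^2\le11/d$. Thus $\iota^3\le11\eps/d$, and $n\gtrsim\log(d/\eps)$ for large $d$.

\subsection{Lower bounds at and above the threshold}

Let $S=\sum_vx_v$. Put $s_d=d^{3/4}$ if $\beta=\beta_c$, and $s_d=d$ if $\beta>\beta_c$. We must show that $n\gtrsim(s_d^2/d)\log(1/\eps)$.

\begin{lemma}\label{lem:graph}
For large $d$ there is a graph of maximum degree at most $\Delta$ whose Ising model $\mu_0$, with all couplings $\beta$ and zero field, satisfies $\mu_0(|S|\ge cs_d)\ge c$.
\end{lemma}

\begin{proof}
We may take $d$ even, by adding an isolated vertex otherwise. Give a tuple of perfect matchings $E_1,\dots,E_\Delta$ of $[d]$ and a configuration $x$ joint probability proportional to
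\[
\prod_{i=1}^\Delta\prod_{vw\in E_i}(1+tx_vx_w).
\]
Given the matchings, $x$ follows the Ising model on their union, with edges counted with multiplicity.

Let $P_t$ be the law of a sum of $d/2$ independent variables that equal $\pm2$ with probability $(1+t)/4$ each, and $0$ otherwise. By symmetry, the average of $\prod_{vw\in E_1}(1+tx_vx_w)$ over matchings is $P_t(S)/P_0(S)$. Therefore
\[
\PP(S=s)\propto P_t(s)^\Delta P_0(s)^{1-\Delta}.
\]
Exponential tilting and the local central limit theorem give $P_t(s)\asymp d^{-1/2}e^{-dI_t(s/d)}$, uniformly over even $|s|\le d/2$. The rate function is even and analytic, with $I_t(y)=y^2/\{2(1+t)\}+O(y^4)$. On this range, up to bounded factors and a common normalization, $\PP(S=s)$ equals $e^{d\Psi(s/d)}$, where
\[
\Psi(y)=(\Delta-1)I_0(y)-\Delta I_t(y)=\frac{(\Delta-1)t-1}{2(1+t)}\,y^2+O(y^4).
\]
If $\beta=\beta_c$, then $d\Psi(s/d)$ is bounded for $|s|\le s_d$. If $\beta>\beta_c$, then $\Psi$ increases on some interval $[0,2c]$. In both cases $\PP(cs_d\le|S|\le2cs_d)\gtrsim\PP(|S|<cs_d)$, so $\PP(|S|\ge cs_d)\ge c'$.

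It remains to remove repeated edges. Given $x$, the matchings are independent. Fix $v,w$. For a matching containing $vw$ and another vertex $z$ with partner $z'$, replace $vw,zz'$ by $vz,wz'$. This map is injective on pairs (matching, $z$) and changes the weight by a bounded factor. Hence $\PP(vw\in E_i\,|\,x)\le C/d$, and the expected number of repeated edges is bounded.

By Markov's inequality and averaging, some tuple has at most $C$ repeated edges and gives $|S|\ge cs_d$ conditional probability at least $c'/2$. Deleting the repeats changes every probability by a bounded factor.
\end{proof}

On this graph, let $\pi_h$ be the prior with couplings $\beta$ and uniform field $1/2+h$, where $|h|\le1/4$. Let $\ell(x)\propto e^{-S/2}$, which is the likelihood of the all-minus output of a binary symmetric channel. The posterior is
\[
\mu_h=e^{hS}\mu_0/Z(h),\qquad Z(h)=\E_{\mu_0}e^{hS}.
\]
The Lee--Yang theorem \cite{LY} states that the partition function of a ferromagnetic Ising model in a uniform complex field vanishes only at purely imaginary fields. Thus $Z(z)$ is a constant times $e^{-dz}\prod_{l=1}^d(e^{2z}-\omega_l)$ with $|\omega_l|=1$. It follows that $|(\log Z)''|\le Cd$ on the disc $|z-1/2|\le1/4$. By Taylor's formula,
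\begin{equation}\label{eq:ly}
\KL(\pi_h\|\pi_{-h})\le Cdh^2\quad(h\text{ real}),\qquad
\frac{Z(1/2+\operatorname{Re}h)}{|Z(1/2+h)|}\le e^{Cd(\operatorname{Im}h)^2}\quad(h\text{ complex}),
\end{equation}
whenever $|h|\le1/4$. Suppose now that a sampler has error at most $\eps$ for every $\pi_h$.

\medskip\noindent\textbf{Constant error.} Take $h=A/s_d$ for a large constant $A$. By Lemma \ref{lem:graph} and symmetry, $\mu_h(S\le0)\le1/Z(h)\le0.01$. So $\|\mu_h-\mu_{-h}\|_{\TV}\ge0.98$, and the two laws of $D$ must be at least $0.48$ apart. Pinsker's inequality and \eqref{eq:ly} give $n\gtrsim s_d^2/d$. This proves the claim when $\eps$ is bounded below by a constant.

\medskip\noindent\textbf{Small error.} Let $\Phi(\lambda)=Z(\lambda/s_d)$. We claim that
\begin{equation}\label{eq:growth}
\log|\Phi(\lambda)|\le C(1+|\lambda|^{4/3})\qquad(\lambda\in\mathbb C).
\end{equation}
Since $|\Phi(\lambda)|\le\Phi(\operatorname{Re}\lambda)$, it suffices to treat real $\lambda$. The bound $|S|\le d$ proves the claim if $\beta>\beta_c$ or $|\lambda|>s_d$. Otherwise, apply Lemma \ref{lem:stable} to $H=hS$ with $h=\lambda/s_d\neq0$ and $\eta=|h|^{1/3}$. Here $W\le C\eta^{-2}$, so $\log Z(h)\le Cd|h|^{4/3}=C|\lambda|^{4/3}$.

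If $\Phi$ has no zero in $|\lambda|\le R$, the Borel--Carath\'eodory inequality and \eqref{eq:growth} give
\[
|(\log\Phi)''(0)|\le C(1+R^{4/3})/R^2 .
\]
But $(\log\Phi)''(0)=\E_{\mu_0}S^2/s_d^2\ge c$ by Lemma \ref{lem:graph}. Hence $\Phi$ has a zero of modulus at most $C$. By the Lee--Yang theorem and symmetry, we may write it as $\mathrm iy$ with $0<y\le C$.

Let $F(\lambda)=\E\exp\{-\mathrm iyS(\hat X)/s_d\}$ when the prior is $\pi_{\lambda/s_d}$. This is a linear combination of the probabilities $\prod_i\pi_{\lambda/s_d}(X_i)$ of the possible datasets. The coefficients have modulus at most one and do not depend on $\lambda$. By \eqref{eq:ly}, for large $d$ the function $F$ extends holomorphically to $|\lambda|\le2y$, and $|F|\le\exp(Cnd/s_d^2)$ there.

For real $\lambda$, the true posterior mean of the same test function is $\Phi(\lambda-\mathrm iy)/\Phi(\lambda)$. Consequently $Q(\lambda)=\Phi(\lambda-\mathrm iy)-F(\lambda)\Phi(\lambda)$ satisfies
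\[
Q(\mathrm iy)=1,\qquad |Q|\le C\eps\ \text{ on }[-2y,2y],\qquad |Q|\le C\exp(Cnd/s_d^2)\ \text{ on }|\lambda|\le2y .
\]
In the upper half-disc of radius $2y$, the harmonic measure of the diameter seen from $\mathrm iy$ is an absolute constant $\alpha\in(0,1)$. Since $\log|Q|$ is subharmonic,
\[
1\le C\eps^\alpha\exp(Cnd/s_d^2).
\]
For $\eps$ below a constant, this gives $n\gtrsim(s_d^2/d)\log(1/\eps)$. The proof of Theorem \ref{thm:ising} is complete. \qed

\end{document}
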